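# A DIRECT PROOF OF ZOWE'S FENCHEL TYPE DUALITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Summary.**

Let $f$ and $-g$ be convex functions with values in $\mathbb R^m$, ordered by a closed pointed convex cone, and let $\mu=\inf(f(x)-g(x))$ exist. Zowe [5, Theorem 1] proved that the dual program $\sup(g^c(Y)-f^c(Y))$, whose variable is a matrix, attains the value $\mu$ under three conditions: the relative interiors of the domains meet, $\mu$ is a limit of values of $f-g$, and one strictly positive scalarization has only one dual solution. We prove this by writing the optimal matrix down as an infimum of difference quotients. The only tools are the scalar Hahn–Banach theorem and one short lemma, applied twice. The formula also shows that the optimal matrix is unique.

The proof in [5], the only earlier one we know, applies Fenchel's theorem to a scalar program for every vector of the dual cone. It shows that the solution sets depend superadditively on that vector and reduce to points. It then extends the solutions and their conjugate values linearly, and returns to the vector order by separation and the bipolar theorem. None of these steps is needed here.

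Two ideas come from earlier work. Building a sublinear operator from infima is the standard method when the range is an order complete vector lattice (see [7], [8]). Controlling vectors by one strictly positive functional occurs in [5, Theorem 2] and in the theory of subgradients without order completeness (see [6], [1], and for related results [3]). What we add is the observation that Zowe's uniqueness condition makes the required infima exist, although the range need not be a lattice.

**1. Conjugate functions and a lemma on infima.**

Let $C\subseteq\mathbb R^m$ be a closed convex cone with $C\cap -C=\{0\}$, and write $z\le z'$ if $z'-z\in C$. Infima and suprema in $\mathbb R^m$ refer to this order. The further assumption $C^\circ\ne\emptyset$ of [5] will not be used.

The dual cone $C^*=\{v\mid v^\top c\ge0\text{ for all }c\in C\}$ has interior points. We fix one of them, $v_0$, and put $\varphi(z)=v_0^\top z$. For some $\delta>0$ all vectors $v_0-\delta c/\|c\|$, $c\neq0$, lie in $C^*$, so

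$$\varphi(c)\ge\delta\|c\|\qquad\text{for all }c\in C.\tag{1.1}$$

Let $f:K(f)\to\mathbb R^m$ and $g:K(g)\to\mathbb R^m$ be defined on nonempty convex subsets of $\mathbb R^n$. We assume that $f$ is *$C$-convex*, that is,

$$f(\lambda x_1+(1-\lambda)x_2)\le\lambda f(x_1)+(1-\lambda)f(x_2)\qquad(x_1,x_2\in K(f),\ 0\le\lambda\le1),$$

and that $-g$ is $C$-convex too. For $n\times m$-matrices $Y$ the *conjugates* are

$$f^c(Y)=\sup\{Y^\top x-f(x)\mid x\in K(f)\},\qquad g^c(Y)=\inf\{Y^\top x-g(x)\mid x\in K(g)\}.$$

Their domains $K(f^c)$ and $K(g^c)$ consist of those $Y$ for which the supremum, respectively the infimum, exists. The case $m=1$ of this definition gives the conjugates $f_0^c$, $g_0^c$ of the real functions $f_0=\varphi\circ f$, $g_0=\varphi\circ g$. The relative interior of a convex set $K$ is written $K^i$.

We use the Hahn–Banach theorem in the following form.

(1.2) *If $p$ is a real sublinear function on a real vector space $U$ and $u\in U$, then some linear form $l\le p$ on $U$ satisfies $l(u)=p(u)$.*

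A subset of $\mathbb R^m$ that is bounded below need not have an infimum. The following elementary fact will supply the infima we need.

(1.3) **LEMMA.** *Let $A,B\subseteq\mathbb R^m$ be nonempty, with $A+B\subseteq C$ and $\inf\varphi(A+B)=0$. Then $\inf A$ and $\inf B$ exist, and their sum is $0$.*

**PROOF.** The numbers $\inf\varphi(A)$ and $\inf\varphi(B)$ are finite and have sum $0$. Choose $a_k\in A$ and $b_k\in B$ such that $\varphi(a_k)$ and $\varphi(b_k)$ tend to them. By (1.1),

$$\delta\|a_k+b_l\|\le\varphi(a_k)+\varphi(b_l)\to0\qquad(k,l\to\infty).$$

Hence $a_k-a_l=(a_k+b_l)-(a_l+b_l)\to0$, so $a_k\to a$ and $b_k\to-a$ for some $a$.

Recall that $C$ is closed. For $z\in A$, the relations $z+b_k\in C$ give $a\le z$. For a lower bound $w$ of $A$, the relations $a_k-w\in C$ give $w\le a$. Thus $a=\inf A$, and by symmetry $-a=\inf B$. ∎

**2. The dual programs and the duality theorems.**

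The programs under consideration are

- P1 $\quad$ Find $\inf S$, where $S=\{f(x)-g(x)\mid x\in K(f)\cap K(g)\}$,
- P2 $\quad$ Find $\sup\{g^c(Y)-f^c(Y)\mid Y\in K(f^c)\cap K(g^c)\}$.

A feasible point at which the infimum or supremum is attained is an *optimal solution*. For feasible $x$ and $Y$ we have $g^c(Y)\le Y^\top x-g(x)$ and $f^c(Y)\ge Y^\top x-f(x)$, whence

$$g^c(Y)-f^c(Y)\le f(x)-g(x).\tag{2.1}$$

For the next two propositions we suppose that

$$K(f)^i\cap K(g)^i\ne\emptyset,\qquad \mu=\inf S\text{ exists},\qquad\mu\in\bar S.\tag{2.2}$$

In particular $\inf\varphi(S)=\varphi(\mu)$. From now on $x$ ranges over $K(f)$ and $x'$ over $K(g)$. Put $\Delta(x,x')=f(x)-g(x')-\mu$, and for $u\in\mathbb R^n$ let

$$D(u)=\{t^{-1}\Delta(x,x')+c\mid t>0,\ x-x'=tu,\ c\in C\}.$$

These sets satisfy

$$D(0)\subseteq C,\qquad D(\lambda u)=\lambda D(u)\ \ (\lambda>0),\qquad D(u)+D(u')\subseteq D(u+u').\tag{2.3}$$

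The first relation holds because $\mu$ is a lower bound of $S$. The other two say that $\{(u,z)\mid z\in D(u)\}$ is a convex cone. This is true because it consists of the positive multiples of the points $(x-x',\Delta(x,x')+c)$, which form a convex set by the $C$-convexity of $f$ and $-g$.

The convex cone $U=\{u\mid D(u)\ne\emptyset\}$ generated by $K(f)-K(g)$ is a linear subspace. Indeed, let $x_0\in K(f)^i\cap K(g)^i$. For given $x,x'$ and small $\varepsilon>0$, the points $x_0-\varepsilon(x-x_0)$ and $x_0-\varepsilon(x'-x_0)$ lie in $K(f)$ and $K(g)$ respectively, and their difference is $-\varepsilon(x-x')$. Therefore

(2.4) *for $u\in U$ the sets $D(u)$ and $D(-u)$ are nonempty, and $D(u)+D(-u)\subseteq C$.*

It follows that

$$p(u)=\inf\varphi(D(u))$$

is finite on $U$. By (2.3) it is sublinear.

**PROPOSITION 1.** *If at most one $y$ satisfies $g_0^c(y)-f_0^c(y)=\varphi(\mu)$, then $U=\mathbb R^n$ and $p$ is linear.*

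**PROOF.** Let $y\in\mathbb R^n$ satisfy $y^\top u\le p(u)$ on $U$. Since $\Delta(x,x')\in D(x-x')$,

$$y^\top x-f_0(x)+\varphi(\mu)\le y^\top x'-g_0(x')\qquad\text{for all }x,x'.$$

So both conjugates exist at $y$, and $g_0^c(y)-f_0^c(y)\ge\varphi(\mu)$. Equality holds by (2.1) for $f_0,g_0$, because $\inf\varphi(S)=\varphi(\mu)$. Hence there is at most one such $y$.

By (1.2), for each $u\in U$ there is such a $y$ with $y^\top u=p(u)$. It is the same $y$ for all $u$, so $p$ is linear. Adding to $y$ a nonzero vector orthogonal to $U$ would give a second one, so $U=\mathbb R^n$. ∎

**PROPOSITION 2.** *If a matrix $Y$ satisfies*

$$Y^\top(x-x')\le\Delta(x,x')\qquad\text{for all }x,x',\tag{2.5}$$

*then $Y$ is an optimal solution of P2 and $g^c(Y)-f^c(Y)=\mu$.*

**PROOF.** Let

$$A=\{f(x)-Y^\top x\mid x\in K(f)\},\qquad B=\{Y^\top x'-g(x')-\mu\mid x'\in K(g)\}.$$

Then $A+B\subseteq C$ by (2.5). Moreover $A+B$ contains $S-\mu$, so $\inf\varphi(A+B)=0$. By Lemma (1.3), $\inf A=-f^c(Y)$ and $\inf B=g^c(Y)-\mu$ exist and have sum $0$. By (2.1), every value of P2 is $\le\mu$. ∎

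We come to Zowe's theorem. The uniqueness statement and formula (2.6) are additions to it.

**THEOREM 1.** *Suppose that*

(1) $K(f)^i\cap K(g)^i\ne\emptyset$,

(2) $\mu=\inf S$ *exists and* $\mu\in\bar S$,

(3) *for some $v_0\in(C^*)^\circ$, at most one $y$ satisfies* $g_0^c(y)-f_0^c(y)=v_0^\top\mu$.

*Then P2 has exactly one optimal solution $Y_0$. Its value is $g^c(Y_0)-f^c(Y_0)=\mu$, and for all $u\in\mathbb R^n$*

$$Y_0^\top u=\inf\Big\{\frac{f(x)-g(x')-\mu}{t}\ \Big|\ t>0,\ x\in K(f),\ x'\in K(g),\ x-x'=tu\Big\}.\tag{2.6}$$

**PROOF.** By Proposition 1, for every $u\in\mathbb R^n$,

$$\inf\varphi\big(D(u)+D(-u)\big)=p(u)+p(-u)=0.$$

In view of (2.4), Lemma (1.3) shows that $L(u)=\inf D(u)$ exists and that $L(-u)=-L(u)$. By (2.3), $L$ is positively homogeneous and $L(u+u')\le L(u)+L(u')$. Replacing $u,u'$ by $-u,-u'$ gives the opposite inequality. So $L$ is linear, say $L(u)=Y_0^\top u$, which is (2.6). Since $\Delta(x,x')\in D(x-x')$, the matrix $Y_0$ satisfies (2.5). By Proposition 2 it is optimal, with value $\mu$.

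Any optimal $Y$ therefore has value $\mu$, and so satisfies (2.5) by the definition of the conjugates. Then (2.6) gives $Y^\top u\le Y_0^\top u$ for all $u$. Replacing $u$ by $-u$ yields $Y=Y_0$. ∎

**REMARK.** According to [5], P2 also attains the value $\mu$ if (1) and (2) hold and (3) is replaced by one of two other conditions. Both cases follow from the above.

*First condition: $\mu=f(x_0)-g(x_0)$, and $f$ or $g$ is differentiable at $x_0$, an interior point of its domain.* Say $f$ is differentiable. If $g_0^c(y)-f_0^c(y)=\varphi(\mu)$, then for all $x$

$$y^\top x-f_0(x)\le g_0^c(y)-\varphi(\mu)\le y^\top x_0-f_0(x_0).$$

Thus $y=\nabla f_0(x_0)$, and (3) holds. The case of $g$ is symmetric.

*Second condition: $\mathbb R^m$ is an archimedean vector lattice, that is, $C$ is the conical hull of a basis.* In that basis the order is coordinatewise. By (2.3) and (2.4), $\inf D(u)$ exists for $u\in U$, and its coordinates are sublinear functions of $u$. Choose a linear minorant of each coordinate by (1.2) and extend it to $\mathbb R^n$. This gives a matrix satisfying (2.5), and Proposition 2 applies. Uniqueness is not asserted in this case. For $m=1$ we obtain the dual attainment part of Fenchel's theorem, which we have not used.

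For completeness we include the converse theorem [5, Theorem 2], for which (2.2) is no longer assumed. The argument is Zowe's with one step removed, so his hypothesis that $\mu$ be a limit of values of P2 can be dropped. It rests on the primal attainment part of Fenchel's theorem ([2]; [4, Theorem 31.1]):

(2.7) *If $f_0$ and $-g_0$ have closed epigraphs, $K(f_0^c)^i\cap K(g_0^c)^i\ne\emptyset$, and $\sigma=\sup(g_0^c-f_0^c)$ is finite, then $f_0(x_0)-g_0(x_0)=\sigma$ for some $x_0\in K(f)\cap K(g)$.*

**THEOREM 2.** *Suppose that the supremum $\mu$ of P2 exists, and that for some $v_0\in(C^*)^\circ$*

(1) $f_0$ *and* $-g_0$ *have closed epigraphs,*

(2) $K(f_0^c)^i\cap K(g_0^c)^i\ne\emptyset$,

(3) $g_0^c(y)-f_0^c(y)\le v_0^\top\mu$ *for all* $y\in K(f_0^c)\cap K(g_0^c)$.

*Then P1 has an optimal solution $x_0$, and $f(x_0)-g(x_0)=\mu$.*

**PROOF.** By (2.1), $\mu$ is a lower bound of $S$. By (2.7) and (3), there is a feasible $x_0$ such that the vector $c=f(x_0)-g(x_0)-\mu\in C$ has $\varphi(c)\le0$. Now (1.1) gives $c=0$. ∎

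The relative interiors in (2) are needed already for $m=n=1$, as $f(x)=e^x$, $g(x)=0$ shows.
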